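\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\len}{\operatorname{len}}

\title{Optimal Strokes and Design of Purcell's Swimmer\\
under Strongly Anisotropic Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Resistive Force Theory, the leading-order displacement of Purcell's swimmer
over a small stroke is proportional to $k=(\eta-\xi)/\xi$, where $\eta$ and
$\xi$ are the normal and tangential drag coefficients. We determine how fast and
how far the swimmer can actually go as $k\to\infty$, for the full nonlinear
dynamics and any bound $a<\pi$ on the joint angles. With equal arms and bounded
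joint velocities, the best mean speed is asymptotic to a constant times
$\sqrt k$. When the central link is at most $\sqrt2$ times as long as an arm,
which includes the fastest designs, we find the constant and show that a
repeated diamond stroke of amplitude of order $k^{-1/2}$ is optimal up to a
bounded error. For a single stroke, star-shaped around the straight shape and
never pointing the swimmer backwards, the best displacement is asymptotic to an
explicit constant times $\log k$. Among all three-link designs of given length,
this constant has a unique maximum, with equal arms and link ratio
$1.369\ldots$, almost twice the small-amplitude optimum $0.721$.
\end{abstract}

\section{Introduction}

Purcell's three-link swimmer \cite{Purcell} is a basic model of locomotion
without inertia. It is usually studied with Resistive Force Theory
\cite{GH,BKS}, where the medium enters only through a tangential drag
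coefficient $\xi$ and a normal one $\eta$. Giraldi, Martinon and Zoppello
\cite{GMZ} posed the problem of optimizing its stroke and its link lengths under
bounds on the joint angles and velocities. For arms of length $L$ and a central
link of length $L_2$, they found that a small stroke enclosing an area
$\mathcal A$ in the plane of joint angles gives the displacement
\begin{equation}\label{eq:GMZ}
k\,\mathcal A\,\frac{L^3L_2(3L+2L_2)}{(2L+L_2)^4},
\qquad k=\frac{\eta-\xi}{\xi},
\end{equation}
at leading order. The best ratio is then $L_2/L=(\sqrt{10}-1)/3\approx0.721$,
whatever the medium. Formula \eqref{eq:GMZ} also suggests that performance grows
linearly with $k$, but it is an expansion at fixed $k$. How fast and how far can
the swimmer really go when $k$ is large, and does the best design stay the same?
A slender rod in a Newtonian fluid has $k\approx1$, but larger values occur in
gel-like media \cite{Leshansky} and for links made of plates \cite{BWO}.

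Earlier work on optimal strokes is numerical, or relies on necessary conditions
or on expansions at fixed $k$. Tam and Hosoi \cite{TH} optimized strokes and
lengths numerically; see also \cite{RA}. Wiezel and Or \cite{WO} computed the
term following \eqref{eq:GMZ} for $\eta=2\xi$, and showed that at leading order
the best design does not depend on the stroke. Locally optimal strokes of large
amplitude are obtained from the maximum principle in \cite{WRJOH,BWO}, and
energy-optimal small strokes in \cite{ADGOW}. The closest work on strong
anisotropy is due to Alben, who computed efficient three-link gaits numerically
over a range of resistance ratios \cite{Alben21}, and found that efficient waves
of a smooth snake flatten as transverse Coulomb friction grows \cite{Alben13}.
We know of no earlier asymptotic solution of the problem of \cite{GMZ} for large
$k$.

We show that the question has two different answers. With equal arms, the best
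mean speed grows like $\sqrt k$ (Theorem~\ref{th:speed}), and the fastest
designs have $L_2<L$ (Theorem~\ref{th:fast}). The upper bound holds for all
admissible controls. The best displacement in a single stroke, in the sense
defined in Section~\ref{sec:strokes}, grows like $\log k$
(Theorem~\ref{th:stroke}), and the best design for it has $L_2/L=1.369\ldots$
(Theorem~\ref{th:far}). Thus, for $k$ large enough, one stroke within any
prescribed angle bound covers any number of body lengths. In contrast, a
travelling wave advances by at most one wavelength per period, however large $k$
is \cite{GH,Berman}.

Section~\ref{sec:model} derives an approximation of the dynamics that is uniform
in $k$. Section~\ref{sec:strokes} optimizes the stroke and
Section~\ref{sec:design} the link lengths. Section~\ref{sec:num} evaluates the
resulting constants.

\section{Modeling}\label{sec:model}

\textbf{The swimmer.} We normalize the total length to $2$ and use arc length
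$s\in[-1,1]$. The links have lengths $2\ell_1,2\ell_2,2\ell_3>0$, and we write
$p=\ell_2$, $q=1-p$. The central link has midpoint $(x,y)$ and orientation
$\theta$. Given the joint angles $\beta=(\beta_1,\beta_3)$, the tangent angle is
$\theta+\psi_\beta(s)$, where $\psi_\beta$ equals $-\beta_1,0,\beta_3$ on the
three links. We assume $k\ge1$ and $\beta\in[-a,a]^2$ with $0<a<\pi$. As in
\cite{GMZ}, contacts between links are ignored. Constants, written $C$ or hidden
in $O(\cdot)$, never depend on $k$.

\medskip\noindent
\textbf{Equations of motion.} Identify the plane with $\mathbb C$. The swimmer
is the curve $Z+e^{i\theta}z(s)$, where $Z$ is its centroid,
$z'=e^{i\psi_\beta}$ and $\int z\,ds=0$. Put $\dot Z=e^{i\theta}(U+iW)$. In the
body frame the velocity is $w=U+iW+i\dot\theta z+\dot z$, with normal component
\[
w_\perp=-U\sin\psi_\beta+W\cos\psi_\beta
+\dot\theta\operatorname{Re}(e^{-i\psi_\beta}z)
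+\operatorname{Im}(e^{-i\psi_\beta}\dot z).
\]
The drag per unit length is $-\xi$ times the tangential velocity minus $\eta$
times the normal velocity. The total force and torque vanish exactly when
$(U,W,\dot\theta)$ minimizes $\int(\xi|w|^2+(\eta-\xi)w_\perp^2)\,ds$.
Equivalently, it minimizes
\begin{equation}\label{eq:E}
\mathcal E=\|w_\perp\|^2
+\epsilon\bigl(2U^2+2W^2+\|i\dot\theta z+\dot z\|^2\bigr),
\qquad \epsilon=1/k .
\end{equation}
Norms and inner products are those of $L^2(-1,1)$.

\medskip\noindent
\textbf{An approximation uniform in $k$.} Let $\Pi$ be the orthogonal projection
whose kernel is the space of affine functions, and let $h_\beta$ be the
primitive of $\psi_\beta$ with mean zero. Define
\begin{equation}\label{eq:omega}
G(\beta)=\|\Pi\psi_\beta\|^2,\qquad
M(\beta,\dot\beta)=\langle\Pi\psi_\beta,h_{\dot\beta}\rangle,\qquad
\omega=\frac{M(\beta,d\beta)}{2/k+G(\beta)} .
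\end{equation}
The quadratic form $G$ is positive definite, since $\psi_\beta$ is affine only
for $\beta=0$. A denominator of the same kind appears in the classical speed of
a travelling wave \cite{GH}.

Put $r=(\epsilon+|\beta|^2)^{1/2}$. We write $f\in\cO_j$ if
$|f|+r|\nabla_\beta f|\le Cr^j$, and use the same notation for one-forms with
such coefficients. Then $\cO_i\cO_j\subset\cO_{i+j}$. If $f\in\cO_2$ and
$f\ge r^2/C$, then $1/f\in\cO_{-2}$. A smooth function of
$(\beta,\epsilon)$, $0\le\epsilon\le1$, that is $O(|\beta|^j)$ belongs to
$\cO_j$. In particular $\omega\in\cO_{-1}$.

\begin{lemma}\label{lem:dyn}
There are one-forms $\Theta,\cR\in\cO_0$ on $[-a,a]^2$ such that every motion
satisfies
\[
d\theta=\Theta,\qquad dZ=e^{i\theta}(\omega+\cR).
\]
The bounds are uniform when the $\ell_i$ stay bounded away from zero.
\end{lemma}

\begin{proof}
Suppose first that $\beta\ne0$. The quadratic part of $\mathcal E$ is then
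positive definite even for $\epsilon=0$. Indeed, for a rigid motion $w_\perp$
has slope $\dot\theta$ along each link. So $w_\perp=0$ forces a translation
parallel to all three links, and these are not all parallel because $a<\pi$.
Hence, outside any neighborhood of $\beta=0$, the minimizer is smooth in $\beta$
and $\epsilon\in[0,1]$. So is $\omega$, and the claim holds there.

At $\beta=0$ we have $z=s$, $\dot z=ih_{\dot\beta}$ and
$\mathcal E=(1+\epsilon)\|W+\dot\theta s+h_{\dot\beta}\|^2+2\epsilon U^2$. To
first order in $\beta$, the term coupling $U$ to $(W,\dot\theta)$ is
$-2U\langle\psi_\beta,W+\dot\theta s\rangle$. For small $\beta$, minimizing in
$(W,\dot\theta)$ therefore gives
\begin{equation}\label{eq:W}
W+\dot\theta s=(1-\Pi)\Bigl(\frac{U\psi_\beta}{1+\epsilon}-h_{\dot\beta}\Bigr)
+O(|\beta|)\dot\beta+O(|\beta|^2)U,
\end{equation}
with coefficients smooth in $(\beta,\epsilon)$. The remaining equation,
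$2\epsilon U=\langle\sin\psi_\beta,w_\perp\rangle$, becomes
\[
\Bigl(2\epsilon+G(\beta)+\frac{\epsilon}{1+\epsilon}\|(1-\Pi)\psi_\beta\|^2
+O(|\beta|^3)\Bigr)U=M(\beta,\dot\beta)+O(|\beta|^2)\dot\beta .
\]
For small $\beta$ the bracket is at least $r^2/C$, and it differs from
$2\epsilon+G$ by an element of $\cO_3$. Thus $U\,dt-\omega\in\cO_0$. By
\eqref{eq:W}, also $W\,dt$ and $d\theta$ belong to $\cO_0$. All coefficients
depend smoothly on the lengths, which gives the uniformity.
\end{proof}

\noindent
\textbf{Equal arms.} If $\ell_1=\ell_3$, then $L_2/L=2p/q$. Write
$\beta_1=\sigma-\delta$ and $\beta_3=\sigma+\delta$, so that
$\max_i|\dot\beta_i|=|\dot\sigma|+|\dot\delta|$. Then
\[
\psi_\beta=(\sigma\operatorname{sgn}s+\delta)\mathbf 1_{|s|>p},\qquad
\Pi\psi_\beta=\psi_\beta-q\delta-\tfrac32(1-p^2)\sigma s .
\]
Integration gives $G=A\sigma^2+B\delta^2$ and
$M=m_1\delta\dot\sigma-m_2\sigma\dot\delta$, where
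\begin{equation}\label{eq:coef}
S_0=p^3+\tfrac14q^3,\quad A=2qS_0,\quad B=2pq,\quad
m_1=pq^2,\quad m_2=\tfrac12pq^2(1-2p-p^2).
\end{equation}
We have $S_0\ge1/9$ and
\[
m:=m_1-m_2=\tfrac12p(1-p^2)^2,\qquad m_1+m_2=\tfrac12pq^3(3+p).
\]
Also $m_2\ge0$ exactly when $p\le\sqrt2-1$, that is, $L_2\le\sqrt2L$. As a
check, for $k|\beta|^2\ll1$ we get
$|\oint\omega|\approx k\mathcal A(m_1+m_2)/4$, which is \eqref{eq:GMZ}.

\section{Optimal strokes}\label{sec:strokes}

\textbf{Two optimal control problems.} Following \cite{GMZ}, a motion on $[0,T]$
is \emph{admissible} if $|\beta_i|\le a$, $|\dot\beta_i|\le b$, and
\[
\beta(T)=\beta(0),\qquad x(0)=y(0)=\theta(0)=0,\qquad y(T)=\theta(T)=0 .
\]
The final configuration is then a translate of the initial one, so
$x(T)=Z(T)-Z(0)$. For fixed lengths and fixed $a,b,T$, let
\[
V_k=\sup\{x(T)/T:\ \text{admissible motions}\}.
\]
This allows any number of strokes. We call an admissible motion, of any
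duration, a \emph{single stroke} if
\begin{itemize}
\item $\beta$ never vanishes, and its polar angle is weakly monotone and makes
exactly one turn;
\item $|\theta|\le\pi/2$ throughout.
\end{itemize}
The first condition holds for centered squares, diamonds, octagons and ellipses.
We shall see that it implies the second when $a$ is below a threshold
independent of $k$. Let
\[
D_k=\sup\{x(T):\ \text{single strokes}\}.
\]

\noindent
\textbf{Symmetric loops.} A loop of period $T_0$ is \emph{centrally symmetric}
if $\beta(t+T_0/2)=-\beta(t)$. The usual reflection argument takes care of the
end conditions for such loops.

\begin{lemma}\label{lem:sym}
A centrally symmetric loop produces no net rotation. If it translates the
swimmer by a distance $\Delta$, its starting point and direction can be chosen
so that the end conditions above hold with $x(T_0)=\Delta$.
\end{lemma}

\begin{proof}
If $(Z,\theta,\beta)$ is a motion, so is $(\bar Z,-\theta,-\beta)$. Hence
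$\theta(t+T_0/2)+\theta(t)$ is constant, and we rotate the axes to make it zero.
Then $\theta$ is periodic and $\dot Z(t+T_0/2)=\overline{\dot Z(t)}$, so the
translation over a period is real. Start at a zero of $\theta$, and reverse time
if the translation is negative.
\end{proof}

\noindent
\textbf{An isoperimetric problem.} Take equal arms and rescale the joint angles
by $u=\sigma\sqrt{kA/2}$, $v=\delta\sqrt{kB/2}$. Then $\omega=\varpi/\sqrt{AB}$,
where
\[
\varpi=\frac{m_1v\,du-m_2u\,dv}{N},\qquad N=1+u^2+v^2 .
\]
The least time needed to follow a curve $\gamma$ of the $(u,v)$-plane is
\begin{equation}\label{eq:time}
\frac1b\sqrt{\frac2{kAB}}\,\len\gamma,\qquad\text{where}\quad
\len\gamma=\int_\gamma\sqrt B\,|du|+\sqrt A\,|dv| .
\end{equation}
This leads to the constant
\[
H(p)=\sup_{\gamma\text{ closed}}\frac{|\oint_\gamma\varpi|}{\len\gamma}.
\]
It is positive, and it is continuous on $(0,1)$ because $\varpi$ depends
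continuously on $p$ in the uniform norm. Writing displacement as the flux of a
curvature, and weighing it against perimeter, is a familiar idea \cite{AR,RH}.
Here the resulting problem of Cheeger type can be solved. Set
\begin{equation}\label{eq:J}
I(X,Y)=\frac{Y}{\sqrt{1+Y^2}}\arctan\frac{X}{\sqrt{1+Y^2}},\qquad
J(p,X,Y)=\frac{m_1I(X,Y)+m_2I(Y,X)}{\sqrt B\,X+\sqrt A\,Y},
\end{equation}
and $Y_0^2=(m_1+m_2)/m$.

\begin{proposition}\label{prop:H}
If $p\le\sqrt2-1$, then $H(p)=\max_{X,Y>0}J(p,X,Y)$, and $H(p)$ is attained by
the boundary of a rectangle $[-X,X]\times[-Y,Y]$ with $Y\le Y_0$. If
$p\ge\sqrt2-1$, then $H(p)^4\le m^4/(243AB)$.
\end{proposition}

\begin{proof}
Let $F^0(u,v)=\partial_v(v/N)=(1+u^2-v^2)/N^2$. Its integral over
$[0,X]\times[0,Y]$ is $I(X,Y)$. We have $d\varpi=-F\,du\wedge dv$ with
\begin{equation}\label{eq:F}
F=m_1F^0(u,v)+m_2F^0(v,u)=mF^0(u,v)+\frac{2m_2}{N^2}
=\frac{m(Y_0^2+u^2-v^2)}{N^2}.
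\end{equation}
Centered rectangles therefore give $H\ge J$.

\emph{Step 1: reduction to rectangles.} Let $F_\pm$ be the positive and negative
parts of $F$. Put $H_\pm=\sup_K\int_KF_\pm/\len\partial K$, where $K$ ranges
over rectangles with sides parallel to the axes. A closed curve can be
approximated by inscribed polygons, and a closed polygon splits into simple ones
and segments run back and forth. If $\gamma$ is a simple polygon with bounding
rectangle $K$, then $\len\gamma\ge\len\partial K$ and
$|\oint_\gamma\varpi|\le\max_\pm\int_KF_\pm$. Hence $H\le\max(H_+,H_-)$.

\emph{Step 2: $H_+=\max J$ when $m_2\ge0$.} This step uses only $m,A,B>0$ and
$m_2\ge0$. The function $F_+$ is even in $v$ and nonincreasing in $|v|$, so we
may center $K$ in $v$. Put
\[
g(u,Y)=\int_0^YF\,dv=\frac{mY}{1+u^2+Y^2}+2m_2\int_0^Y\frac{dv}{N^2},
\qquad \bar g(u,Y)=\int_0^YF_+\,dv .
\]
Since $F(u,\cdot)$ changes sign exactly once on $(0,\infty)$, the function
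$\bar g$ is $C^1$ and equals $\max_{0\le Y'\le Y}g(u,Y')$. Both $g$ and $\bar g$
are even in $u$ and nonincreasing in $|u|$. So we may take
$K=[-X,X]\times[-Y,Y]$.

We claim that $u\,\partial_u\bar g+Y\partial_Y\bar g\le0$ for $Y\ge Y_0$. Where
$F(u,Y)\le0$, the second term vanishes. Elsewhere $\bar g=g$ locally, and with
$N=1+u^2+Y^2$,
\[
u\,\partial_ug\le-2mu^2Y/N^2,\qquad Y\partial_Yg=YF(u,Y)\le mu^2Y/N^2 .
\]
This proves the claim. The quotient associated with $tK$ is
$\int_0^X\bar g(tu,tY)\,du/(\sqrt BX+\sqrt AY)$, and it is nonincreasing in $t$
while $tY\ge Y_0$. Shrinking $K$, we may thus assume $Y\le Y_0$. Then $F\ge0$ on
$K$ and the quotient is $J$. Its supremum over $Y\le Y_0$ is attained, because
$I\le\min(XY,\pi/2)$.

\emph{Step 3: $H_-<H_+$ when $p\le\sqrt2-1$.} Here $F_-\le mF^0_-$, and
\[
\int_{\mathbb R}F^0_-\,dv=\frac1{\sqrt{1+u^2}}\le1,\qquad
\int_{\mathbb R}F^0_-\,du\le\frac{4(v^2-1)_+^{3/2}}{3(1+v^2)^2}
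\le\frac{\sqrt6}8<\frac13 .
\]
A rectangle with $\int_KF_-=f$ therefore has width at least $f/m$ and height at
least $3f/m$. Moreover $A/B=S_0/p\ge1/4$. Since $I(1,1)>0.43$,
\[
H_-\le\frac m{2\sqrt B+6\sqrt A}\le\frac{0.3\,m}{\sqrt A+\sqrt B}<J(p,1,1).
\]

\emph{Step 4: the case $p\ge\sqrt2-1$.} Now $F\le mF^0(u,v)$ and
$-F\le mF^0(v,u)$. We apply Step 2 to $mF^0$, exchanging the axes in the second
case, and use $\sqrt BX+\sqrt AY\ge2(AB)^{1/4}\sqrt{XY}$. This gives
\[
H\le\frac{m}{2(AB)^{1/4}}\sup_{X,Y>0}\frac{I(X,Y)}{\sqrt{XY}} .
\]
On $(0,\pi/2)$ we have $\alpha^2\cot\alpha\le\alpha-\alpha^3/3\le2/3$, so
$\arctan t\le\sqrt{2t/3}$. Together with $Y^2/(1+Y^2)^3\le4/27$, this bounds the
supremum by $(16/243)^{1/4}$.
\end{proof}

\noindent
\textbf{The fastest motion.} In the plane $(\beta_1,\beta_3)$, these rectangles
have sides parallel to the diagonals. They are the diamond strokes of
\cite{GMZ}, along which both joints move at full speed.

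\begin{theorem}\label{th:speed}
Take equal arms and fix $a<\pi$, $b$ and $T$. Then
\[
V_k\le bH(p)\sqrt{k/2}+C,\qquad
\lim_{k\to\infty}\frac{V_k}{b\sqrt{k/2}}=H(p),
\]
with $C$ uniform for $p$ in compact subsets of $(0,1)$. If $L_2\le\sqrt2L$, then
\[
V_k=b\sqrt{k/2}\,\max_{X,Y>0}J(p,X,Y)+O(1),
\]
and repeating one diamond, of amplitude proportional to $k^{-1/2}$, achieves
this value up to $O(1)$.
\end{theorem}

\begin{proof}
We first show that $|\int_\gamma\varpi|\le H\len\gamma+C$ for every arc
$\gamma$, closed or not. Since $\varpi$ tends to zero at infinity, it is bounded
by $H$ times the length element outside a fixed disc. The part of $\gamma$
between its first and last visits to the disc can be closed by a chord, at
bounded cost. This proves the inequality.

Take an admissible motion. Put $\Omega(t)=\int_0^t\omega$ and
$\nu=bH\sqrt{k/2}$. By \eqref{eq:time},
$|\Omega(t)-\Omega(t')|\le\nu|t-t'|+C$. The function
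$f(t)=\min_{t'}(\Omega(t')+\nu|t-t'|)$ is therefore $\nu$-Lipschitz and
satisfies $0\le\Omega-f\le C$. By Lemma~\ref{lem:dyn},
\[
x(T)=\int_0^Te^{i\theta}df+\int_0^Te^{i\theta}d(\Omega-f)+O(1).
\]
The first integral has modulus at most $\nu T$. The second is bounded, by
integration by parts and $|\dot\theta|\le C$. This is the upper bound.

Conversely, fix a centrally symmetric loop $\gamma$ in the $(u,v)$-plane, with
quotient $H'$. Run at full speed, it gives a stroke whose amplitude and period
$T_0$ are proportional to $k^{-1/2}$. For large $k$ it respects the angle bound.
Along it $\theta$ varies by $O(k^{-1/2})$ and $\oint|\omega|=O(1)$. By
Lemma~\ref{lem:dyn} and \eqref{eq:time}, it translates the swimmer by
$bH'\sqrt{k/2}\,T_0+O(k^{-1/2})$. Start it as in Lemma~\ref{lem:sym}, repeat it
$\lfloor T/T_0\rfloor$ times, and then rest. This gives
$V_k\ge bH'\sqrt{k/2}-C$.

If $p\le\sqrt2-1$, take the rectangle of Proposition~\ref{prop:H}. In general,
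take a nearly optimal loop $\gamma_0$. Run it $n$ times, cross by a segment to
$-\gamma_0$, run that $n$ times, and cross back. The result is centrally
symmetric. As $\varpi$ is invariant under $(u,v)\mapsto(-u,-v)$, its quotient
tends to that of $\gamma_0$ when $n\to\infty$.
\end{proof}

\noindent
\textbf{The longest stroke.} We now allow unequal arms. Let $\lambda_+$ and
$\lambda_-$ be the maximum and minimum of $M(\beta,\beta)/G(\beta)$, and put
\[
\Lambda=\lambda_+-\lambda_- .
\]
This number is positive, and is computed in \eqref{eq:Lambda} below. Choose a
$G$-orthonormal basis $(e_1,e_2)$ that diagonalizes $M(\beta,\beta)$, and write
$\beta=\rho(e_1\cos\varphi+e_2\sin\varphi)$. Set
\[
\lambda=\lambda_+\cos^2\varphi+\lambda_-\sin^2\varphi,\qquad
\chi=\frac12\log\frac{2+\max_{[-a,a]^2}G}{2/k+\rho^2}.
\]
Then
\begin{equation}\label{eq:polar}
\omega=-\lambda\,d\chi+O(1)\,d\varphi,\qquad
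0\le\chi\le\tfrac12\log k+C,\qquad \sqrt\rho\,\chi\le C .
\end{equation}
Bending along one ray and straightening along another thus gains a logarithm.
Call \emph{bow-tie} a loop with $\rho=k^{-1/2}$ in two opposite quadrants of the
basis $(e_1,e_2)$ and $\rho=\rho_0>k^{-1/2}$ in the other two, the four arcs
being joined by radial segments.

\begin{theorem}\label{th:stroke}
Fix $a<\pi$. For all link lengths and all large $k$,
\[
\Lambda(\log k-\log\log k)-C\le D_k\le\Lambda\log k+C,
\]
uniformly when the $\ell_i$ stay bounded away from zero. With equal arms,
$D_k=\Lambda\log k+O(1)$. Both lower bounds are achieved by bow-ties. In
contrast, single strokes that bound a convex set symmetric about $\beta=0$
satisfy $|x(T)|\le C$.
\end{theorem}

\begin{proof}
\emph{A formula for the displacement.} For a one-form $\alpha\in\cO_0$, let
$\alpha^\sharp(\beta)$ be its integral along the segment from $0$ to $\beta$.
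Differentiating under the integral sign gives
$\partial_\varphi\alpha^\sharp=O(\rho)$. Hence
\[
\alpha^\sharp=O(\rho),\qquad \alpha^\sharp\in\cO_1,\qquad
\alpha=d\alpha^\sharp+O(\rho)\,d\varphi .
\]
Put $\tilde\theta=\theta-\Theta^\sharp(\beta)$. By Lemma~\ref{lem:dyn},
\begin{equation}\label{eq:gauge}
\tilde\theta=\theta+O(\rho),\qquad d\tilde\theta=O(\rho)\,d\varphi,\qquad
dZ=e^{i\tilde\theta}(\omega+\alpha),
\end{equation}
where $\alpha=(e^{i\Theta^\sharp}-1)\omega+e^{i\Theta^\sharp}\cR\in\cO_0$.

Consider a loop with $\oint|d\varphi|=2\pi$ and no net rotation. By
\eqref{eq:gauge}, $\theta$ oscillates by at most $C\max\rho$. This is why
$|\theta|\le\pi/2$ is automatic for small $a$. Integration by parts gives
$\oint e^{i\tilde\theta}\alpha
=-\oint\alpha^\sharp\,d(e^{i\tilde\theta})+O(1)=O(1)$. Likewise, by
\eqref{eq:polar},
$\oint e^{i\tilde\theta}\omega=\oint\chi\,d(\lambda e^{i\tilde\theta})+O(1)$.
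Since $\rho\chi$ is bounded, we obtain
\begin{equation}\label{eq:disp}
\oint dZ=\oint\chi\,e^{i\theta}\,d\lambda+O(1).
\end{equation}
The error does not depend on the length of the loop.

\emph{Upper bound.} Along a single stroke,
$0\le\chi\cos\theta\le\frac12\log k+C$, and the positive variation of $\lambda$
is $2\Lambda$. Take real parts in \eqref{eq:disp}.

\emph{Lower bounds.} Orient a bow-tie so that $\lambda$ increases, by $\Lambda$,
along each inner arc. If $\theta$ starts at $0$, then $\theta=O(\rho_0)$. For
small $\rho_0$, \eqref{eq:disp} gives
\[
\Bigl|\oint dZ\Bigr|\ge(1-C\rho_0^2)\Lambda\log k-2\Lambda\log(1/\rho_0)-C .
\]
Choose $\rho_0^2=1/\log k$ and apply Lemma~\ref{lem:sym}.

With equal arms, $M(\beta,\beta)=m\sigma\delta$, so the quadrants are bounded by
the lines $\sqrt A\sigma=\pm\sqrt B\delta$. Fix a small $\rho_0$ independent of
$k$, and put the outer arcs in the quadrants that contain the $\delta$-axis.
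Exchanging head and tail shows that $\Theta$ is invariant under
$\sigma\mapsto-\sigma$. This reflection reverses each lobe, meaning an outer arc
with its two radial segments. Hence $\theta$ has no net change over a lobe, and
is constant up to $O(k^{-1/2})$ on the union of the inner arcs. As $\chi$ is
bounded on the outer arcs, \eqref{eq:disp} gives
$|\oint dZ|=\Lambda\log k+O(1)$.

\emph{Convex strokes.} Let $\rho_1$ be the minimum of $\rho$, attained at
$\varphi_1$, and let $\chi_1$ be the value of $\chi$ there. Convexity and
symmetry give $\rho\le\rho_1/|\cos(\varphi-\varphi_1)|$. So
$0\le\chi_1-\chi\le-\log|\cos(\varphi-\varphi_1)|$, which is integrable, and we
may replace $\chi$ by $\chi_1$ in \eqref{eq:disp}. Also
$\oint\rho\,|d\varphi|\le C\oint\sqrt\rho\,|d\varphi|\le C\sqrt{\rho_1}$. With
\eqref{eq:gauge} and $\oint d\lambda=0$, this gives
$|\oint e^{i\theta}d\lambda|\le C\sqrt{\rho_1}$. Finally
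$\sqrt{\rho_1}\chi_1\le C$.
\end{proof}

\noindent
\textbf{Remark.} Without the condition $|\theta|\le\pi/2$, formula
\eqref{eq:disp} still gives the bound $2\Lambda\log k+C$, so the order of growth
is unchanged. The last statement of the theorem covers the centered octagons of
\cite{GMZ}.

\section{Optimal swimmer design}\label{sec:design}

\textbf{Computation of $\Lambda$.} Let $P_1=s$ and $P_2=(3s^2-1)/2$. The
function $f=\Pi h_\beta$ is orthogonal to $1$ and $s$, and $f'-\psi_\beta$ is
constant. Integrating by parts,
\[
M(\beta,\beta)=\tfrac12\bigl(f(1)^2-f(-1)^2\bigr)
=\tfrac12\langle\psi_\beta,P_1\rangle\langle\psi_\beta,P_2\rangle .
\]
Hence $\Lambda$ is half the product of the norms, with respect to $G$, of these
two linear forms. Adding a constant to $\psi_\beta$ changes neither them nor
$G$, so we work with step functions of mean zero.

Let $\bar P_j$ be the step function obtained by averaging $P_j$ over each link,
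and let $\Gamma_{ij}=\langle\bar P_i,\bar P_j\rangle$. Then
$\Gamma_{11}=\frac23(1-S)$, where $S=\sum\ell_i^3$. The form $G$ is represented
by $1-\frac32\bar P_1\otimes\bar P_1$, whose inverse is
$1+\frac3{2S}\bar P_1\otimes\bar P_1$. Therefore
\[
4\Lambda^2=\frac{\Gamma_{11}}S\Bigl(\Gamma_{22}+\frac{3\Gamma_{12}^2}{2S}\Bigr)
=\frac{\det\Gamma}S+\frac{\Gamma_{12}^2}{S^2}.
\]
Put $d=\ell_1-\ell_3$ and $\mu=p+\ell_1\ell_3$, so that $1-S=3q\mu$. The
midpoints $c_i$ of the links are $\ell_1-1$, $d$ and $1-\ell_3$, and
\[
\Gamma_{12}=-\langle P_1-\bar P_1,P_2\rangle=-2\sum\ell_i^3c_i=2d(1-2p)\mu .
\]
To find $\det\Gamma$, let $s_1<s_2$ be the positions of the joints, and let
$E_j$ be $\mathbf 1_{s>s_j}$ minus its mean. The Gram determinant of $E_1,E_2$
is $4p\ell_1\ell_3$. The products $\langle E_j,P_1\rangle=(1-s_j^2)/2$ and
$\langle E_j,P_2\rangle=s_j(1-s_j^2)/2$ form a matrix of determinant
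$8p\ell_1\ell_3\mu$. So $\det\Gamma=16p\ell_1\ell_3\mu^2>0$. Since
$4\ell_1\ell_3=q^2-d^2$, we conclude that
\begin{equation}\label{eq:Lambda}
\Lambda^2=\frac{(1-S)^2}{9S}
\left[p+\frac{d^2}{q^2S}\bigl((1-2p)^2-pS\bigr)\right].
\end{equation}
For equal arms this reduces to
\begin{equation}\label{eq:L0}
\Lambda_0(p)^2=\frac{p(1-S_0)^2}{9S_0}=\frac{pq^2(1+p)^4}{16S_0}=\frac{m^2}{AB}.
\end{equation}

\noindent
\textbf{Design for the longest stroke.}

\begin{theorem}\label{th:far}
Among all three-link swimmers of length $2$, exactly one maximizes $\Lambda$. Its
arms are equal, and $R=L_2/L=1.369\ldots$ is the positive root of
\[
R^5+R^4+2R^3-R^2-7R-2=0 .
\]
The maximum is $\Lambda=0.5415\ldots$
\end{theorem}

\begin{proof}
We have $S=S_0+\frac34qd^2$. Put $\zeta=S_0/S\in(0,1]$, so that
$d^2/S=4(1-\zeta)/(3q)$. We also have
\[
(1-2p)^2-pS\le(1-2p)^2-pS_0=\tfrac34pq^3+(1-3p)q^2 .
\]
Inserting these in \eqref{eq:Lambda} gives
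\[
\Lambda^2\le\frac{(1-S_0)^2}{9S_0}
\Bigl[p\,\zeta(2-\zeta)+\frac{4(1-3p)}{3q}\,\zeta(1-\zeta)\Bigr].
\]
If $p<1/3$, the bracket is at most
\[
p+\frac{1-3p}{3q}=2-q-\frac2{3q}\le2-2\sqrt{2/3},
\]
and the factor in front is at most $64/81$. Then $\Lambda^2<0.291$, whereas
$\Lambda_0(2/5)^2>0.292$. If $p\ge1/3$, we get $\Lambda\le\Lambda_0(p)$, with
equality only when $\zeta=1$, that is, $d=0$.

It remains to maximize $\Lambda_0$ on $[1/3,1)$. Its derivative has the sign of
\[
Q(p)=1+2p-16p^2+18p^3-9p^4-12p^5 .
\]
On this interval $Q'(p)\le2-p(32-54p+56p^2)\le2-18p<0$. Also $Q(1/3)>0>Q(1)$. So
the maximum is at the unique zero $p=0.4063\ldots$ of $Q$. The substitution
$p=R/(2+R)$ gives the stated equation.
\end{proof}

\noindent
\textbf{Design for speed.}

\begin{theorem}\label{th:fast}
Among swimmers of length $2$ with equal arms, $H$ attains its maximum, and every
maximizer has $L_2<L$. In particular, $\max H$ is the maximum of the function
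$J$ in \eqref{eq:J} over $0<p<1/3$ and $X,Y>0$.
\end{theorem}

\begin{proof}
We have $m^2\le64/3125$, with equality at $p^2=1/5$, and $\Lambda_0^2<0.3$ by
Theorem~\ref{th:far}. For $p\ge\sqrt2-1$, Proposition~\ref{prop:H} and
\eqref{eq:L0} give $H^4\le m^2\Lambda_0^2/243<0.071^4$. On the other hand,
$J(1/4,1,1)=0.0718\ldots$ Both $I(X,Y)$ and $I(Y,X)$ are at most $\pi Y/2$, so
$H\to0$ as $p\to0$. Hence $H$ attains its maximum, and only at points
$p<\sqrt2-1$.

Let $p$ be such a point, and let $X$ and $Y\le Y_0$ be given by
Proposition~\ref{prop:H}. All three partial derivatives of $J$ vanish there.
Suppose that $p\ge1/3$. Put $\kappa=\sqrt{A/B}=\sqrt{S_0/p}$, which is less than
$1$.

We claim that $\kappa Y\le X$. This is clear if $Y<X$. If $Y\ge X$, the last
expression in \eqref{eq:F} shows that $F(X,tY)\ge F(tX,Y)\ge0$ for $0\le t\le1$.
The equations $\partial_XJ=\partial_YJ=0$ then give
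\[
H\sqrt B\,X=XY\int_0^1F(X,tY)\,dt\ \ge\ XY\int_0^1F(tX,Y)\,dt=H\sqrt A\,Y,
\]
which is the claim. Now write
\[
J=\sqrt{pq^3/2}\;\frac{I(X,Y)+\frac12(1-2p-p^2)\,I(Y,X)}{X+\kappa Y}.
\]
The numerator of the fraction has negative derivative in $p$. Since $S_0$ is
nondecreasing for $p\ge1/3$, we have $-\kappa'/\kappa\le1/(2p)$. Therefore
\[
\partial_p\log J<\frac1{2p}-\frac3{2q}
+\frac1{2p}\,\frac{\kappa Y}{X+\kappa Y}\le\frac{3(1-3p)}{4pq}\le0,
\]
a contradiction. So $p<1/3$, which means $L_2<L$.
\end{proof}

\noindent
\textbf{Optimal designs at finite $k$.} Restrict the design to $\ell_i\ge\ell_0$,
where $\ell_0>0$ is fixed and small enough to allow the maximizers just found.
The upper bounds of Theorems~\ref{th:speed} and~\ref{th:stroke} are uniform on
this set, and $H$ and $\Lambda$ are continuous. It follows that designs
maximizing $D_k$, exactly or up to $O(1)$, converge to the design of
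Theorem~\ref{th:far} as $k\to\infty$. Likewise, equal-arm designs maximizing
$V_k$ up to $O(1)$ accumulate only at maximizers of $H$.

\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates \eqref{eq:L0} and the maximum of \eqref{eq:J} in
$(X,Y)$. No simulation of the swimmer is involved. The maximization of $J$ is
numerical and not certified, and no proof above depends on it.

\begin{table}[h]
\centering
\caption{Limit constants for equal arms and total length $2$. In the last row
diamonds give only a lower bound for $H$.}\label{tab}
\begin{tabular}{|l|rrr|}
\hline
design & $L_2/L$ & $\Lambda$ & $H$\\
\hline
fastest (numerical) & 0.694 & 0.431 & 0.0730\\
small-amplitude optimum \cite{GMZ} & 0.721 & 0.441 & 0.0729\\
equal links & 1 & 0.513 & 0.0692\\
longest stroke & 1.369 & 0.542 & 0.0602\\
classical Purcell swimmer & 2 & 0.503 & $\ge0.0454$\\
\hline
\end{tabular}
\end{table}

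The largest value of $J$ is found near $p=0.258$, $X=1.00$, $Y=0.84$. So the
ratio $0.721$ remains an excellent choice for speed. For the length of one stroke
the ranking changes: the classical swimmer goes $14\%$ farther than that design
in the limit, and the swimmer of Theorem~\ref{th:far} goes $23\%$ farther. The
best diamond reaches joint angles of about $5.3/\sqrt k$ radians. This suggests
that $k$ must be at least several tens before the speed law is accurate.

\section{Conclusion}

For large drag anisotropy, the linear law \eqref{eq:GMZ} is replaced by two
others. With equal arms and bounded joint velocities, the best speed grows like
$\sqrt k$, and the fastest designs reach it, up to a bounded error, with many
small diamonds. The longest single stroke grows like $\log k$ and is reached, to
leading order, by a bow-tie. The first objective calls for a central link
shorter than the arms, and the second for a longer one.

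Three points remain open. We have not proved that the fastest ratio is unique or
certified its value. We have not identified the fastest stroke for
$L_2>\sqrt2L$ or for unequal arms. Finally, our estimates do not cover designs in
which a link shrinks to zero as $k$ grows.

\begin{thebibliography}{99}
\bibitem{Alben13} S. Alben, Optimizing snake locomotion in the plane,
\emph{Proc. R. Soc. A} 469 (2013).
\bibitem{Alben21} S. Alben, Efficient sliding locomotion of three-link bodies,
arXiv:2012.03379.
\bibitem{ADGOW} F. Alouges, A. DeSimone, L. Giraldi, Y. Or, O. Wiezel,
Energy-optimal strokes for multi-link microswimmers: Purcell's loops and
Taylor's waves reconciled, \emph{New J. Phys.} 21 (2019).
\bibitem{AR} J. E. Avron, O. Raz, A geometric theory of swimming: Purcell's
swimmer and its symmetrized cousin, \emph{New J. Phys.} 10 (2008).
\bibitem{BKS} L. E. Becker, S. A. Koehler, H. A. Stone, On self-propulsion of
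micro-machines at low Reynolds number: Purcell's three-link swimmer,
\emph{J. Fluid Mech.} 490 (2003), 15--35.
\bibitem{BWO} N. Berkovich Lahav, O. Wiezel, Y. Or, Optimal control of a
swimming robot based on Purcell's microswimmer model, arXiv:2608.17455.
\bibitem{Berman} R. S. Berman, O. Kenneth, J. Sznitman, A. M. Leshansky,
Undulatory locomotion of finite filaments: lessons from \emph{C. elegans},
arXiv:1307.0368.
\bibitem{GMZ} L. Giraldi, P. Martinon, M. Zoppello, Optimal design of Purcell's
three-link swimmer, \emph{Phys. Rev. E} 91 (2015), 023012; arXiv:1412.8133.
\bibitem{GH} J. Gray, G. J. Hancock, The propulsion of sea-urchin spermatozoa,
\emph{J. Exp. Biol.} 32 (1955), 802--814.
\bibitem{Leshansky} A. M. Leshansky, Enhanced low-Reynolds-number propulsion in
heterogeneous viscous environments, \emph{Phys. Rev. E} 80 (2009), 051911.
\bibitem{Purcell} E. M. Purcell, Life at low Reynolds number,
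\emph{Am. J. Phys.} 45 (1977), 3--11.
\bibitem{RH} S. Ramasamy, R. L. Hatton, Soap-bubble optimization of gaits,
\emph{IEEE Conference on Decision and Control} (2016).
\bibitem{RA} O. Raz, J. E. Avron, A comment on ``Optimal stroke patterns for
Purcell's three-link swimmer'', arXiv:0706.3906.
\bibitem{TH} D. Tam, A. E. Hosoi, Optimal stroke patterns for Purcell's
three-link swimmer, \emph{Phys. Rev. Lett.} 98 (2007), 068105.
\bibitem{WO} O. Wiezel, Y. Or, Optimization and small-amplitude analysis of
Purcell's three-link microswimmer model, \emph{Proc. R. Soc. A} 472 (2016),
20160425.
\bibitem{WRJOH} O. Wiezel, S. Ramasamy, N. Justus, Y. Or, R. L. Hatton,
Geometric analysis of gaits and optimal control for three-link kinematic
swimmers, arXiv:2109.06511.
\end{thebibliography}

\end{document}
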